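# Greedy Paths Are Sufficient and Optimal Paths Are Ancillary for Multisample Testing in High Dimensions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study what the treatment labels on a Hamiltonian path or a matching reveal about covariate imbalance when the sample size $N$ and the dimension $d$ both grow. We show that the greedy nearest neighbor path sorts the units by their distance from the unknown mean. Against contiguous nonparametric alternatives to a spherical Gaussian law, with $d\gg\log^2N$, its label sequence is asymptotically sufficient: every test based on interpoint distances is matched by an exactly distribution-free test along this one path. The labels on the shortest path, the shortest cycle, and the optimal non-bipartite matching are asymptotically ancillary, so no test based on them has any power. For differences in scale, the Kruskal–Wallis test on the greedy path attains the optimal threshold $(Nd)^{-1/2}$. We also find the exact limiting power of the runs and crossmatch tests. Their threshold is $(Nd^2)^{-1/4}$ on greedy graphs and $(Nd\log N)^{-1/4}$ on the optimal cycle and matching. The sorting theorem and an information bound for optimal graphs also hold for correlated, non-Gaussian covariates.

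## 1 Introduction

An observational comparison of several treatments is credible only if the groups have similar covariate distributions. Graphs offer a way to check this without a model. One joins nearby units, ignoring their treatments, and then asks whether the treatment labels look randomly arranged. When the graph is a matching (Rosenbaum, 2005; Mukherjee et al., 2022) or a Hamiltonian path (Biswas et al., 2014), the null distribution depends only on the group sizes. But how much evidence survives when the data are reduced to such a graph?

It is natural to expect the shortest graph to keep the most, and to view a greedy graph as a computational compromise. Dunipace (2022) found the reverse. In those simulations, tests on a greedy path had about four times the average power of tests on the optimal path once there were 25 or more covariates. The gain came from alternatives that change the covariance, and no theory was given for it.

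Much of the theory of graph-based tests keeps the dimension fixed. Arias-Castro and Pelletier (2016) prove consistency for both optimal and greedy matchings. Bhattacharya (2019) shows that edge counts on sparse graphs have zero Pitman efficiency, and Bhattacharya (2020) and Kanekar (2025) find detection thresholds for nearest neighbor graphs. Chen (2026) obtains the local power of a nearest neighbor test when $d$ is proportional to $\log N$.

The closest results let $d$ grow with $N$ fixed. In a change-point problem, Ghoshal et al. (2026) show that a greedy path detects a change in scale at the minimax rate. For 2-optimal paths they prove only a slower rate and observe a loss of power in simulations. Ghosh et al. (2026) show that the runs test on the shortest cycle is consistent for relative scale changes much larger than $d^{-1/4}$. For optimal graphs, these results are sufficient conditions for one statistic. To our knowledge, no earlier result limits what an arbitrary test on an optimal graph can learn about scale, or shows that a greedy path is efficient.

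We make four contributions. First, we prove that the nearest neighbor path orders the sample from the center outward. Second, we bound the mutual information between the labels and an optimal graph. Third, we show that in a nonparametric local model the greedy path keeps all of the information in the distance matrix, while the optimal graphs keep none. Fourth, we compute the limiting power of the runs and crossmatch tests against scale alternatives.

Section 2 gives the setting and Section 3 a motivating example. Section 4 analyzes the graphs, Section 5 compares the tests, and Section 6 concludes. All proofs are in Appendix A.

## 2 Setting

We observe independent and identically distributed units $(X_i,Z_i)$, $i\le N$, with covariates $X_i\in\mathbb R^d$ and treatments $Z_i\in\{1,\dots,G\}$. The number $G$ and the probabilities $p_g=\mathbb P(Z_i=g)>0$ are fixed, while $d$ depends on $N$. We write $L=\log N$, and $\mathbf D$ for the matrix of Euclidean distances $D_{ij}$. Every graph is built from $\mathbf D$ without the labels, and $N$ is even when the graph is a matching. The null hypothesis is that $X_i$ and $Z_i$ are independent.

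In the **scale model**,
$$X_i=e^{u_{Z_i}}Y_i,\qquad \sum_gp_gu_g=0,\qquad \delta=\max_g|u_g|\le1,$$
where $Y_i=\Gamma\xi_i$ is independent of $Z_i$. We assume the following.

- The $d\times d$ matrix $\Gamma$ has singular values in $[1/K,K]$, and $\operatorname{tr}\Gamma\Gamma^\top=d$.
- The coordinates of $\xi_i$ are independent copies of a fixed variable $\xi$ with mean zero and variance one.
- This variable has a positive $C^1$ density $q$, and both $\xi$ and $q'(\xi)/q(\xi)$ are sub-Gaussian.

The **Gaussian case** is $Y_i\sim\mathcal N(0,\mathbf I_d)$. Constants $C$ depend only on the fixed parameters.

A common location does not affect $\mathbf D$, so the radius $R_i=\|X_i\|$ should be read as the distance from an unknown mean. Let $\theta_i=X_i/R_i$. Let $U_i$ be the pooled distribution function of the radius evaluated at $R_i$, so that $U_i$ is uniform on $[0,1]$. Finally, put
$$\alpha_i=(R_i^2-d)/\sqrt d,\qquad B_{ij}=Y_i\cdot Y_j/\sqrt d,\qquad b=\sqrt{2L}.$$

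## 3 Motivating example

One design in Dunipace (2022) has five Gaussian groups of sizes $50g$, with $d=100$ and covariances $\{1+0.05(g-1)\}\mathbf I_d$. In such a design,
$$\sqrt2\,D_{ij}\approx2\sqrt d+\tfrac12(\alpha_i+\alpha_j)-B_{ij},$$
and the terms $\alpha_j$ and $B_{ij}$ are of the same order.

The two kinds of algorithm treat these terms differently. A greedy path at unit $i$ minimizes $\alpha_j/2-B_{ij}$ over the remaining units. Any positive fraction of the sample typically contains a unit with $B_{ij}$ close to the maximum $b$. The inner products therefore tie, and the radius decides. In a cycle or matching, by contrast, each $\alpha_i$ enters the total length a fixed number of times. It drops out of the optimization, as vertex weights do in Held and Karp (1970).

This argument is only heuristic. The remaining units depend on the history of the path, and very small perturbations can change an optimal tour. The next section deals with both difficulties.

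## 4 Structures, algorithms, and tests

### 4.1 Greedy graphs

#### 4.1.1 Algorithms

The **nearest neighbor path** starts from any unit chosen from $\mathbf D$ and repeatedly moves to the closest unvisited unit. Started from the closest pair, it is the procedure described by Dunipace (2022). The **sorted-edge path** of Biswas et al. (2014) examines pairs in order of increasing distance, and accepts a pair unless it creates a cycle or a vertex of degree three. The **greedy matching** examines pairs in the same order, and accepts a pair if both units are unmatched.

A deterministic lemma covers all three.

**Lemma 1.** *Let all radii lie in $[R_-,R_+]$, where $R_->0$, and let $0\le c_-\le c_+\le R_-/(2R_+)$. Suppose that for some integer $n\ge 1$:*

1. *all but at most $n$ units $i$ satisfy $\max_{j\ne i}\theta_i\cdot\theta_j\le c_+$;*
2. *any two disjoint sets of $n$ units contain a pair, one from each, with $\theta_i\cdot\theta_k\ge c_-$.*

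*Put $\Delta=2(c_+-c_-)R_+^2/R_-$. For any $t$, call a unit low if $R_i\le t$ and high if $R_i>t+\Delta$. Once the nearest neighbor path has visited $2n+1$ high units, fewer than $n$ low units remain. The sorted-edge path and the greedy matching each have fewer than $6n$ edges from a low unit to a high unit.*

The second condition holds for all pairs of sets at once, so the history of the algorithm never has to be tracked.

#### 4.1.2 Test statistics

Let $(N+1)V_i$ be the position of unit $i$ on the nearest neighbor path, and let $n_g$ be the size of group $g$. The Kruskal–Wallis statistic along the path is
$$\mathrm{KW}=12(N+1)\sum_g\frac{W_g^2}{n_g},\qquad W_g=\frac1{\sqrt N}\sum_i\{\mathbb I(Z_i=g)-p_g\}(V_i-\tfrac12).$$

**Theorem 1.** *In the scale model, let $d/L^7\to\infty$. In the Gaussian case, $d/L^2\to\infty$ is enough.*

*(a) $N^{-1}\sum_i|V_i-U_i|\to0$ in probability.*

*(b) For each of the three greedy graphs $H$, $N^{-1}\sum_{ij\in H}|U_i-U_j|\to0$ in probability.*

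*(c) If $Nd\delta^2\to\infty$, then $\mathrm{KW}\to\infty$ in probability. If $Nd\delta^2\to0$, no test based on the full data has power exceeding its size by more than $o(1)$.*

The rank test on the greedy path is thus a data-depth test, like that of Chenouri and Small (2012), although no center is ever estimated. Central points are known to attract nearest neighbors in high dimensions (Radovanović et al., 2010). Theorem 1 shows that this attraction orders the entire sample.

### 4.2 Optimal graphs

#### 4.2.1 Algorithms

The **optimal graphs** are the Hamiltonian path, the Hamiltonian cycle, and the perfect matching of smallest total length. Each is almost surely unique, so the choice of exact solver does not matter.

#### 4.2.2 Test statistics

We allow any test based on the graph $H$ and the label vector $Z$. This includes the rank, runs, and crossmatch tests in both their Wald and extremum forms.

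By exchangeability, $H$ is uniform over its family under both hypotheses. The Kullback–Leibler divergence of the alternative law of $(H,Z)$ from its null law is therefore the mutual information $I(Z;H)$.

**Theorem 2.** *In the scale model with $d\ge CL$, the optimal cycle and the optimal matching satisfy*
$$I(Z;H)\le C\big(NL^2\delta^2+NLd\,\delta^4+N^{-1}\big).$$
*The optimal path satisfies the same bound with $N^{-1}$ replaced by $1$.*

For small $\delta$, the full data carry information of order $Nd\delta^2$, so the leading term has lost a factor of $d/L^2$. If $d\ge NL^3$ and $\delta=o\{(NdL)^{-1/4}\}$, every test on the optimal cycle or matching is asymptotically powerless. On the optimal path, no test has both error probabilities tending to zero. The extra constant for the path accounts for its two endpoints.

The proof does not solve the optimization problem. Given the other units, $X_i$ only selects its own neighbors. The effect of rescaling $X_i$ on this selection is dominated by the effect of a very short translation. Related translation arguments appear in Gaussian anti-concentration (Nazarov, 2003) and in the analysis of noisy maxima (Dwork and Roth, 2014).

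## 5 Power comparisons

### 5.1 The greedy path is sufficient and the optimal path is ancillary

We now allow the groups to differ in a nonparametric way. Under $\mathbb P_0$, every group has law $\mathcal N(0,\mathbf I_d)$. Under a **local alternative** $\mathbb P_1$, group $g$ has density $1+N^{-1/2}h_g$ with respect to this law. The functions $h_g$ may depend on $N$ and are bounded in mean square. We require that their radial parts converge,
$$\bar h_g(s)=\mathbb E_0\{h_g(X_1)\mid U_1=s\}\longrightarrow a_g(s)\quad\text{in mean square on }[0,1],$$
with $\sum_gp_ga_g=0$. Nothing further is assumed about the non-radial parts.

Let $Z_{(1)},\dots,Z_{(N)}$ be the labels along the nearest neighbor path. Put
$$\|a\|^2=\sum_gp_g\int_0^1a_g^2,\qquad a_g^N(t)=N\int_{(t-1)/N}^{t/N}a_g.$$
Let $\Lambda$ be the likelihood ratio based on $Z$ and the Gram matrix $(X_i\cdot X_j)$, which determines $\mathbf D$.

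**Theorem 3.** *Let $d/L^2\to\infty$. For every local alternative, the following hold.*

*(a) Under $\mathbb P_0$,*
$$\log\Lambda=\frac1{\sqrt N}\sum_{t=1}^Na^N_{Z_{(t)}}(t)-\frac12\|a\|^2+o_P(1).$$
*For any sequence of tests $\psi(\mathbf D,Z)$, the tests $\psi'=\mathbb E_0(\psi\mid Z_{(1)},\dots,Z_{(N)})$ satisfy $\mathbb E_0\psi'=\mathbb E_0\psi$ and $\mathbb E_1\psi'-\mathbb E_1\psi\to0$.*

*(b) If $H$ is the optimal path, cycle, or matching, the total variation distance between the laws of $(H,Z)$ under $\mathbb P_1$ and $\mathbb P_0$ tends to zero.*

The test $\psi'$ does not depend on the alternative, and its null rejection probability is the same for every covariate distribution. Part (a) applies to energy tests, radial kernel tests, and $k$-nearest neighbor tests with any choice of $k$.

By Le Cam's third lemma, $\mathrm{KW}$ has a noncentral $\chi^2_{G-1}$ limit with noncentrality
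$$12\sum_gp_g\Big\{\int_0^1a_g(s)(s-\tfrac12)\,ds\Big\}^2.$$
Gaussian scale alternatives with $u_g=c_g/\sqrt{Nd}$ have $a_g=\sqrt2\,c_g\Phi^{-1}$, where $\Phi$ is the standard normal distribution function. The noncentrality is then $(6/\pi)\sum_gp_gc_g^2$. With normal scores in place of ranks it becomes $2\sum_gp_gc_g^2$, the value for the parametric likelihood ratio test. The Pitman efficiency is therefore $3/\pi$ for ranks and $1$ for normal scores on the greedy path. It is $0$ for every test on the optimal path.

### 5.2 Exact power of the runs and crossmatch tests

Let $\kappa$ be a fixed symmetric $G\times G$ matrix with $\sum_gp_g\kappa(g,g')=0$ for all $g'$, and define
$$T=|H|^{-1/2}\sum_{ij\in H}\kappa(Z_i,Z_j),$$
where $|H|$ is the number of edges. Put $r=1$ for a matching and $r=2$ for a path or cycle.

Every unit other than an endpoint has degree $r$. Hence any linear combination of run counts or crossmatch counts, centered at its permutation mean and divided by $|H|^{1/2}$, equals such a $T$ up to $o_P(1)$. For fixed $c_g$ with $\sum_gp_gc_g=0$, let
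$$\sigma^2=\mathbb E\,\kappa(Z_1,Z_2)^2,\qquad\lambda=\mathbb E\{\kappa(Z_1,Z_2)c_{Z_1}c_{Z_2}\}.$$

**Theorem 4.** *Consider the Gaussian scale model with $d\ge L^5$.*

*(a) If $H$ is one of the three greedy graphs and $u_g=c_g(Nd^2)^{-1/4}$, then*
$$T\xrightarrow{\mathcal L}\mathcal N\big(\sqrt{2r}\,\lambda,\ \sigma^2\big).$$

*(b) If $H$ is the optimal cycle or matching and $u_g=c_g(NdL)^{-1/4}$, then*
$$T\xrightarrow{\mathcal L}\mathcal N\big(\tfrac12\sqrt r\,\lambda,\ \sigma^2\big).$$

No upper bound on $d$ is needed. The Cramér–Wold device gives the joint limit of the counts, and hence the power of the Wald and extremum tests. Part (b) also covers a path obtained by cutting the optimal cycle. Together with Theorem 2, it shows that for $d\ge NL^3$ the threshold $(NdL)^{-1/4}$ is sharp among all tests on the optimal cycle or matching.

Equating the two limits, the same statistic has the same power on the two kinds of graph when
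$$N_{\rm optimal}\log N_{\rm optimal}\sim8d\,N_{\rm greedy}.$$

### 5.3 Motivating example, continued

The design of Section 3 has $N=750$ and $v=\sum_gp_gu_g^2\approx7.9\times10^{-4}$. The best edge count uses $\kappa(g,g')=c_gc_{g'}$. Our results give the following noncentrality parameters.

| Graph | Test | Noncentrality | Value |
|---|---|---|---|
| Nearest neighbor path | Normal scores | $2Ndv$ | 118 |
| Nearest neighbor path | Kruskal–Wallis | $(6/\pi)Ndv$ | 113 |
| Either greedy path | Best edge count | $4Nd^2v^2$ | 19 |
| Optimal cycle | Best edge count | $NdLv^2/2$ | 0.15 |

These are plug-in values of limiting formulas whose error terms decay slowly, so they indicate only orders of magnitude. They agree with the large advantage of the greedy path that Dunipace (2022) reports for scale changes.

## 6 Summary and remarks

**Findings.** For contiguous alternatives to a spherical Gaussian law in high dimensions, the evidence available from distances lies in the radii. The nearest neighbor path records their order, and exact optimization cancels them. An analyst concerned about differences in spread should therefore use the greedy path, with ranks or normal scores in preference to runs.

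**Further research.** Theorem 3 does not cover the larger mean shifts that distance-based tests need in high dimensions, and an optimal graph may do better there. The exact limit in Theorem 4(b) is not proved for the shortest path with free endpoints. When $d<NL^3$, we have not excluded a test on the optimal cycle that detects scale changes between $N^{-1/2}/L$ and $(NdL)^{-1/4}$. Fixed dimensions, and the dependence created by a prior matching step, also remain open.

## References

Arias-Castro, E. and Pelletier, B. (2016). On the consistency of the crossmatch test. *J. Statist. Plann. Inference* 171, 184–190.

Bhansali, R. J., Giraitis, L. and Kokoszka, P. S. (2007). Convergence of quadratic forms with nonvanishing diagonal. *Statist. Probab. Lett.* 77, 726–734.

Bhattacharya, B. B. (2019). A general asymptotic framework for distribution-free graph-based two-sample tests. *J. R. Stat. Soc. B* 81, 575–602.

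Bhattacharya, B. B. (2020). Asymptotic distribution and detection thresholds for two-sample tests based on geometric graphs. *Ann. Statist.* 48, 2879–2903.

Biswas, M., Mukhopadhyay, M. and Ghosh, A. K. (2014). A distribution-free two-sample run test applicable to high-dimensional data. *Biometrika* 101, 913–926.

Bobkov, S. G. (1999). Isoperimetric and analytic inequalities for log-concave probability measures. *Ann. Probab.* 27, 1903–1921.

Chatterjee, S. (2005). A simple invariance theorem. arXiv:math/0508213.

Chen, H. (2026). Dimension changes the scale-signal channel in nearest-neighbor two-sample testing. arXiv:2610.41271.

Chenouri, S. and Small, C. G. (2012). A nonparametric multivariate multisample test based on data depth. *Electron. J. Stat.* 6, 760–782.

Dunipace, E. A. (2022). Graph-based tests for multivariate covariate balance under multi-valued treatments. arXiv:2207.10855.

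Dwork, C. and Roth, A. (2014). The algorithmic foundations of differential privacy. *Found. Trends Theor. Comput. Sci.* 9, 211–407.

Ghosh, A., Sherkar, V., Banerjee, B. and Ghosh, A. K. (2026). High-dimensional two-sample testing: from optimal transport to optimal derangements. arXiv:2610.38519.

Ghoshal, S., Dawn, T., Roy, A. and Ghosh, A. K. (2026). Change-point detection with the shortest Hamiltonian path: exact inference and optimal localisation in any dimension. arXiv:2612.23958.

Held, M. and Karp, R. M. (1970). The traveling-salesman problem and minimum spanning trees. *Oper. Res.* 18, 1138–1162.

Ingster, Y. I. and Suslina, I. A. (2003). *Nonparametric Goodness-of-Fit Testing Under Gaussian Models*. Springer.

Kanekar, R. R. (2025). Power properties of the two-sample test based on the nearest neighbors graph. arXiv:2504.10719.

Mukherjee, S., Agarwal, D., Zhang, N. R. and Bhattacharya, B. B. (2022). Distribution-free multisample tests based on optimal matchings with applications to single cell genomics. *J. Amer. Statist. Assoc.* 117, 627–638.

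Nazarov, F. (2003). On the maximal perimeter of a convex set in $\mathbb R^n$ with respect to a Gaussian measure. *Lecture Notes in Math.* 1807, 169–187.

Radovanović, M., Nanopoulos, A. and Ivanović, M. (2010). Hubs in space: popular nearest neighbors in high-dimensional data. *J. Mach. Learn. Res.* 11, 2487–2531.

Rosenbaum, P. R. (2005). An exact distribution-free test comparing two multivariate distributions based on adjacency. *J. R. Stat. Soc. B* 67, 515–530.

Rudelson, M. and Vershynin, R. (2013). Hanson–Wright inequality and sub-Gaussian concentration. *Electron. Commun. Probab.* 18, no. 82.

Stein, C. (1972). A bound for the error in the normal approximation to the distribution of a sum of dependent random variables. *Proc. Sixth Berkeley Symp.* 2, 583–602.

Talagrand, M. (2011). *Mean Field Models for Spin Glasses*, Vol. I. Springer.

## A Proofs

We use the following known results.

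- **Hanson–Wright inequality** (Rudelson and Vershynin, 2013). A quadratic form with matrix $A$ in independent centered sub-Gaussian variables deviates from its mean by more than $t$ with probability at most $2\exp\{-\min(t^2/\|A\|_F^2,\,t/\|A\|)/C\}$.
- **Normality of quadratic forms** (Bhansali et al., 2007). If $A$ is symmetric and $\|A\|/\|A\|_F\to0$, the standardized form $\xi_1^\top A\xi_1$ is asymptotically normal.
- **Sudakov–Fernique inequality.** Increasing all increment variances of a centered Gaussian vector does not decrease its expected maximum. For $n$ independent standard normals, the expected maximum is $\sqrt{2\log n}+O(\log\log n/\sqrt{\log n})$.
- **Cheeger inequality** (Bobkov, 1999). A log-concave variable $R$ with bounded variance satisfies $\mathbb E|Q(R)-\mathbb EQ(R)|\le C\,\mathbb E|Q'(R)|$ for Lipschitz $Q$.

By the first of these, for $d\ge L$ and a large constant $C_1$, the bounds
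$$\big|\|Y_j\|^2-d\big|/\sqrt d\le C_1\sqrt L,\qquad|B_{jk}|\le C_1\sqrt L\quad(j\ne k)\tag{1}$$
all hold with probability at least $1-N^{-20}$.

### A.1 Proof of Lemma 1

Call a unit ordinary if it satisfies the bound in condition 1. Take distinct units with $i$ ordinary, $j$ high, $k$ low, and $\theta_i\cdot\theta_k\ge c_-$. Then
$$D_{ij}^2-D_{ik}^2\ge(R_j-R_k)(R_j+R_k-2c_+R_i)-2(c_+-c_-)R_iR_k>0,\tag{2}$$
because $R_j-R_k>\Delta$ and $R_j+R_k-2c_+R_i\ge R_-$.

Suppose the nearest neighbor path has visited $2n+1$ high units while $n$ low units remain. At least $n$ predecessors of these high units are ordinary. Condition 2 gives such a predecessor $i$ and a remaining low unit $k$ with $\theta_i\cdot\theta_k\ge c_-$. By (2), $k$ was closer to $i$ than the unit chosen next, a contradiction.

Suppose the sorted-edge path has $6n$ low–high edges. Orient the path so that at least $3n$ of them run from low to high. Their low ends are distinct, and at least $2n$ are ordinary. By condition 2 and (2), two of these ends, $i$ and $k$, are closer to each other than either is to its high successor.

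When the pair $ik$ was examined, neither successor edge was present, so both units had degree at most one. They were also in different fragments, since one of the successor edges lies between them on the final path. The pair was therefore accepted. This is impossible, because neither unit is the successor of the other.

For the matching, the same argument gives two low ends that were both unmatched when their pair was examined, again a contradiction. ∎

### A.2 Proof of Theorem 1

We first verify the conditions of Lemma 1, and then apply it on a grid of quantiles.

**Maxima.** Let $\tau^2=\operatorname{tr}\{(\Gamma^\top\Gamma)^2\}/d$ and $y_j=\Gamma^\top Y_j/\sqrt d$, so that $B_{ij}=\xi_i\cdot y_j$. With probability tending to one, for all $j$ and $l$,
$$|y_j\cdot y_l-\tau^2\mathbb I(j=l)|\le C\sqrt{L/d},\qquad\|y_j\|_\infty\le C\sqrt{L/d}.\tag{3}$$
Fix $\eta,\gamma>0$ and put $n=\lceil\eta N\rceil$. Let $S$ be a set of at least $n$ units whose vectors satisfy (3), and let $i\notin S$. We claim that, uniformly in these choices,
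$$\mathbb P\Big(\big|\max_{j\in S}B_{ij}-\tau b\big|>\gamma/2\ \Big|\ (Y_j)_{j\in S}\Big)\to0.\tag{4}$$

Suppose first that $\xi_i$ is Gaussian. Sudakov–Fernique, applied in both directions, shows that the maximum has mean $\tau b+O(L/\sqrt d)+o(1)$. A union bound shows that its excess over $\tau b$ has a positive part with mean $O(L/\sqrt d+1/L)$. Its mean absolute deviation from $\tau b$ thus tends to zero.

For general $\xi_i$ we use Lindeberg's replacement with a smooth maximum, as in Chatterjee (2005). For fixed $\gamma'>0$, the function $(\gamma'/L)\log\sum_j\exp(LB_{ij}/\gamma')$ is within $\gamma'$ of the maximum. After composition with a test function having three bounded derivatives, its third derivative in each coordinate of $\xi_i$ is $O\{L^2(L/d)^{3/2}\}$. Replacing all $d$ coordinates by Gaussians costs $O(L^{7/2}/\sqrt d)\to0$. This proves (4).

**The conditions of Lemma 1.** On the event (1), $\sqrt d\,\theta_i\cdot\theta_j=B_{ij}+O(L/\sqrt d)$. Take $c_\pm=(\tau b\pm\gamma)/\sqrt d$ and $R_\pm=e^{\pm2}\sqrt d$, so that $\Delta=4e^6\gamma$. Condition 1 follows from (4) and Markov's inequality.

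For condition 2, fix disjoint sets $S,S'$ of size $n$. Given $(Y_j)_{j\in S}$, the units of $S'$ are independent. By (4), the probability that (3) holds on $S$ and that every $B_{ij}$ between the sets is below $\tau b-\gamma/2$ is at most $\{o(1)\}^n$. There are at most $4^N$ pairs of sets, so both conditions hold with probability tending to one.

**Parts (a) and (b).** The variable $\|Y_1\|^2$ has variance of order $d$ and is asymptotically normal. We can therefore choose $\gamma$ so that, for large $N$, every interval of length $\Delta$ has probability at most $\eta$ under the law of $R_1$.

Fix an integer $J$, and apply Lemma 1 at the $s$-quantile of $R_1$ for each $s\in\{1/J,\dots,(J-1)/J\}$. With probability tending to one, at most $(s+2\eta)N$ units are not high. Hence fewer than $n$ units have both $U_i\le s$ and $V_i>s+5\eta$, and
$$N^{-1}\sum_i(V_i-U_i)_+\le1/J+5\eta+Jn/N.$$
Also $N^{-1}\sum_i(V_i-U_i)\to0$. Letting $\eta\to0$ and then $J\to\infty$ gives (a), and with it (b) for the nearest neighbor path.

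In the other two graphs, an edge with $|U_i-U_j|>1/J+\eta$ is a low–high edge at some grid point. There are at most $6Jn$ such edges, which gives (b).

**Part (c).** Put $\bar\varepsilon=\min(1,\delta\sqrt d)$. The scale family of $\xi$ has finite Fisher information, so the squared Hellinger distance between two groups is at most $C\bar\varepsilon^2$. This proves the second claim. It also shows that $\pi_g(X_i)=\mathbb P(Z_i=g\mid X_i)$ satisfies $\mathbb E(\pi_g-p_g)^2\le C\bar\varepsilon^2$.

Let $g$ have the largest $u_g$, so that $u_g-u_{g'}\ge\delta$ for some $g'$. With probability at least $1/2$, $\log\|Y_1\|$ lies in a fixed interval of length $C/\sqrt d$. Cut this interval into at most $C/\bar\varepsilon$ pieces shorter than $\delta$. By Cauchy–Schwarz, two independent copies fall in the same piece with probability at least $\bar\varepsilon/C$. Thus
$$\mathbb E(U_1\mid Z_1=g)-\tfrac12=\tfrac12\sum_{g'}p_{g'}\,\mathbb P\big(\big|\log\|Y_1\|-\log\|Y_2\|\big|<u_g-u_{g'}\big)\ge\bar\varepsilon/C.$$

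With $U_i$ in place of $V_i$, the statistic $W_g$ is therefore at least $\sqrt N\bar\varepsilon/C-O_P(1)$. Given the covariates, the error from this replacement has variance at most one. Its conditional mean is $o_P(\sqrt N\bar\varepsilon)$, by Cauchy–Schwarz and (a). Hence $W_g\to\infty$. ∎

### A.3 Smoothing the optimal graph

The remaining proofs replace the optimum by a Gibbs measure and integrate by parts, a device from the theory of spin glasses (Talagrand, 2011). Put
$$\varepsilon=\delta\sqrt d,\qquad m=\sqrt L+\varepsilon,\qquad\rho=m/\sqrt d,\qquad\tilde\alpha_j=\alpha_j-\mathbb E\alpha_j,$$
and suppose that $\rho$ is below a small constant.

Fix a unit $i$ and a family of graphs in which $i$ always has the same degree $r\le2$. Let $w_{jk}=-\sqrt2D_{jk}$. Give $H$ probability proportional to $\exp(\beta\sum_{e\in H}w_e)$, and write $\langle\cdot\rangle$ for the mean under this measure. Distinct edge sets have distinct lengths almost surely, because the difference is a nonzero analytic function of distinct points. The measure thus concentrates on the optimum as $\beta\to\infty$.

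Write $w_l=w_{il}$, $\partial_l=\partial/\partial w_l$, $\mathbb I_l=\mathbb I(il\in H)$, and $\nu_l=\langle\mathbb I_l\rangle$. For a function $f$ of the graph, let $f_l^+$ and $f_l^-$ be its Gibbs means given $\mathbb I_l=1$ and $\mathbb I_l=0$. These do not depend on $w_l$. Direct differentiation, together with the degree constraint, gives
$$\partial_l\nu_l=\beta\nu_l(1-\nu_l),\qquad\partial_l\langle f\rangle=(f_l^+-f_l^-)\,\partial_l\nu_l,\qquad\sum_k|\partial_k\nu_l|\le2r\,\partial_l\nu_l.\tag{5}$$
The last bound uses $\partial_k\nu_l=\partial_l\nu_k$. Adding a constant to every $w_l$ leaves the measure unchanged.

Now condition on all units other than $i$, and let $\mathcal E_i$ be the event that they satisfy (1). Set $X_i=e^uY$ with $|u|\le\delta$, and let $\mathbb E_u$ and $\nabla$ refer to $Y$ alone. Put $v_l=Y_l/\sqrt d$ and $B_l=Y\cdot v_l$.

Let $\chi(Y)\in[0,1]$ be a Lipschitz cutoff with $\|\nabla\chi\|\le C$. It equals one when the bounds (1) involving $Y$ hold, and zero when one of them fails by a factor of two. On $\mathcal E_i$, we have $\chi=1$ with probability at least $1-N^{-20}$.

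On the support of $\chi$,
$$D_{il}^2=2d+\sqrt d\,\{\alpha_i+\alpha_l-2B_l+O(\delta\sqrt L)\},\qquad\nabla w_l=\sqrt2\,e^u(X_l-X_i)/D_{il}.$$
Taylor expansion gives
$$w_l=-2\sqrt d-\tfrac12(\alpha_i+\alpha_l)+B_l+O(m\rho),\qquad v_k\cdot\nabla w_l=\mathbb I(k=l)+O(\rho),\tag{6}$$
and
$$\partial_uw_l=Y\cdot\nabla w_l=-\sqrt d-\tfrac34\alpha_i+\tfrac14\alpha_l+\tfrac12B_l+O(m\rho).$$
Terms that do not depend on $l$ have no effect on the Gibbs measure. On functions of that measure, therefore,
$$\partial_u=\sum_l\varphi_l\partial_l,\qquad\varphi_l=\tfrac14\tilde\alpha_l+\tfrac12(B_l-b)+O(m\rho)=O(m).\tag{7}$$

The score of $Y$ in the direction $v_k$ is sub-Gaussian. For smooth $Q$ with $0\le Q\le1$, integration by parts thus gives
$$|\mathbb E_u(\chi\,v_k\cdot\nabla Q)|\le C\sqrt L\,(\mathbb E_uQ+N^{-10}).\tag{8}$$

**Lemma 2.** *On $\mathcal E_i$, the following bounds hold uniformly in $\beta$ and $u$.*

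*(a) If $\nu_A$ is the Gibbs probability that $i$ has neighbor set $A$, then*
$$\mathbb E_u(\chi|\partial_u\nu_A|)\le Cm\sqrt L\,(\mathbb E_u\nu_A+N^{-10}).$$

*(b) If $|f|\le1$ does not involve $(Z_i,Y_i)$ and $Q=\nu_lf_l^\pm$, then*
$$\mathbb E_u\Big(\chi\sum_k|\partial_kQ|\Big)\le C\sqrt L\,(\mathbb E_u\nu_l+N^{-9}).$$
*The same bound, multiplied by $Cm$, holds for $\mathbb E_u(\chi|\partial_uQ|)$.*

*Proof.* For any numbers $t_l$,
$$\sum_lt_l\partial_l\nu_A=\beta\nu_A\sum_{A'\ne A}\nu_{A'}\Big(\sum_{l\in A}t_l-\sum_{l\in A'}t_l\Big).$$
By (7), $|\partial_u\nu_A|\le Cm\beta\nu_A(1-\nu_A)$. By (6), $\sum_{k\in A}v_k\cdot\nabla\nu_A\ge\frac12\beta\nu_A(1-\nu_A)$. Part (a) now follows from (8).

For (b), equations (5) and (6) give
$$v_l\cdot\nabla\nu_l\ge\tfrac12\partial_l\nu_l.\tag{9}$$
So by (8), $\mathbb E_u(\chi\partial_l\nu_l)$ satisfies the stated bound.

The measure conditioned on the value of $\mathbb I_l$ is again a Gibbs measure with fixed degree at $i$. Let $\nu_k'$ be its edge probabilities, which sum to $r$. Applying (5) and (9) to both measures gives
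$$\sum_k|\partial_kQ|\le2r\,\partial_l\nu_l+2\nu_l\sum_k\partial_k\nu_k',\qquad v_k\cdot\nabla(\nu_l\nu_k')\ge\tfrac12\nu_l\partial_k\nu_k'-C\nu_k'\partial_l\nu_l.$$
Apply (8) to the second inequality, sum over $k$, and substitute in the first. The last claim follows from (7). ∎

### A.4 Proof of Theorem 2

Put $\eta=\delta m\sqrt L$. Since $I(Z;H)\le N\log G$, we may assume that $\eta\le1$ and that $\rho$ is small.

Let $A_i$ be the neighbor set of $i$ in $H$, and let $\mathcal F_i$ denote the data of the other units. Given $\mathcal F_i$, the set $A_i$ determines $H$, since the other edges form its shortest completion. Independence of the units and the chain rule give
$$I(Z;H)=\sum_iI(Z_i;H,Z_1,\dots,Z_{i-1})\le\sum_iI(Z_i;H,\mathcal F_i)=\sum_iI(Z_i;A_i\mid\mathcal F_i).\tag{10}$$

Consider the cycle or the matching. On $\mathcal E_i$, Lemma 2(a) shows that the logarithmic derivative of $\mathbb E_u(\chi\nu_A)+N^{-10}$ is at most $Cm\sqrt L$ in absolute value. Integrate in $u$ and let $\beta\to\infty$. The laws $P_g$ of $A_i$ given $\mathcal F_i$ and $Z_i=g$ then satisfy
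$$|P_g(A)-P_{g'}(A)|\le C\eta\{P_g(A)+P_{g'}(A)\}+CN^{-10}.$$
There are at most $N^2$ sets $A$, so
$$\sum_A\frac{\{P_g(A)-P_{g'}(A)\}^2}{P_g(A)+P_{g'}(A)}\le C(\eta^2+N^{-8}).$$

The left side is equivalent to the squared Hellinger distance. Its maximum over $g,g'$ bounds the mutual information up to a constant, by the $\chi^2$ bound on Kullback–Leibler divergence and the fact that the $p_g$ are fixed. The complement of $\mathcal E_i$ contributes $O(N^{-20})$. Summing in (10) gives the result, since $\eta^2\le2L^2\delta^2+2Ld\delta^4$.

For the path, apply the same argument to the neighbor set $A_i^\circ$ in the shortest path that has $i$ in its interior. We have $A_i=A_i^\circ$ unless $i$ is an endpoint. The squared Hellinger bound therefore acquires the additional term $C\sum_g\mathbb P(i\text{ is an endpoint}\mid\mathcal F_i,Z_i=g)$. There are two endpoints, so the expectations of these terms sum to at most $C$. ∎

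### A.5 Proof of Theorem 3

We first reduce the problem to the radii by averaging over rotations. This is a second-moment argument of the kind used by Ingster and Suslina (2003).

**Reduction to the radii.** For a uniformly random orthogonal matrix $O$,
$$\Lambda=\mathbb E_O\prod_i\{1+N^{-1/2}h_{Z_i}(OX_i)\},\qquad\bar\Lambda:=\mathbb E_0(\Lambda\mid U,Z)=\prod_i\{1+N^{-1/2}\bar h_{Z_i}(U_i)\}.$$
Write $(h,h')=\sum_gp_g\mathbb E_0(h_gh_g')$ and $h^\perp=h-\bar h$. Then
$$\mathbb E_0\Lambda^2=\mathbb E_O\Big\{1+\frac{\|\bar h\|^2+(h^\perp,h^\perp\circ O)}N\Big\}^N,\qquad\mathbb E_0\bar\Lambda^2=\Big(1+\frac{\|\bar h\|^2}N\Big)^N.$$

Expand $h^\perp$ in an orthonormal basis of functions of the label and radius, and split each coefficient into spherical harmonics. Only positive degrees occur. Each such degree gives an irreducible representation of dimension at least $d$. By Schur orthogonality, each component $f$ satisfies $\mathbb E_O(f,f\circ O)^2\le\|f\|^4/d$. Minkowski's inequality then gives
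$$\mathbb E_O(h^\perp,h^\perp\circ O)^2\le\|h^\perp\|^4/d.$$
These inner products are bounded. Hence $\mathbb E_0\Lambda^2=O(1)$, and
$$\mathbb E_0(\Lambda-\bar\Lambda)^2=\mathbb E_0\Lambda^2-\mathbb E_0\bar\Lambda^2\to0.\tag{11}$$

**Part (a).** Since $\bar h\to a$ in mean square, the usual expansion of the logarithm gives
$$\log\bar\Lambda=N^{-1/2}\sum_ia_{Z_i}(U_i)-\tfrac12\|a\|^2+o_P(1).$$
Replace $a_g(U_i)$ by $a_g^N\{(N+1)V_i\}$. Given the covariates, the error has mean zero, because $\sum_gp_ga_g=0$. Its conditional variance is
$$N^{-1}\sum_{i,g}p_g\big[a_g(U_i)-a_g^N\{(N+1)V_i\}\big]^2.$$
For continuous $a$ this tends to zero by Theorem 1(a). The general case follows by mean-square approximation, since the $U_i$ are uniform and averaging over cells is a contraction. With (11), this proves the expansion.

Thus $\Lambda$ is uniformly integrable and within $o_P(1)$ of a function of the labels along the path. It follows that $\mathbb E_0|\Lambda-\Lambda'|\to0$, where $\Lambda'$ is its conditional expectation given these labels. Finally,
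$$\mathbb E_1\psi-\mathbb E_1\psi'=\mathbb E_0\{\psi(\Lambda-\Lambda')\}\to0.$$

**Part (b).** Approximate $a$ in mean square by a bounded $a^*$ with $\int a_g^*=0$ and $\sum_gp_ga_g^*=0$. Let $\Lambda^*$ be the likelihood ratio for the alternative $h_g=a_g^*(U)$. Then
$$\mathbb E_0(\bar\Lambda-\Lambda^*)^2\to e^{\|a\|^2}-2e^{(a,a^*)}+e^{\|a^*\|^2},$$
which can be made arbitrarily small. By (11), it suffices to treat this alternative.

Under it, the $X_i$ are standard Gaussian and $\mathbb P(Z_i=g\mid X_i)=p_g\{1+N^{-1/2}a_g^*(U_i)\}$. The $\chi^2$ bound and the boundedness of $a^*$ give
$$I(Z_i;A_i\mid\mathcal F_i)\le\frac CN\sum_g\mathbb E\sum_A\big|\mathbb E\{a_g^*(U_i)\,\mathbb I(A_i=A)\mid\mathcal F_i\}\big|.\tag{12}$$

Use Section A.3 with $\delta=0$, so that $m=\sqrt L$ and $\partial_u=R_i\,\partial/\partial R_i$. The radius is log-concave, has bounded variance, and is independent of the direction. Also $a_g^*(U_i)$ has mean zero. On $\mathcal E_i$, the Cheeger inequality along each ray and Lemma 2(a) give
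$$\sum_A\big|\mathbb E\{a_g^*(U_i)\chi\nu_A\mid\mathcal F_i\}\big|\le C\sum_A\mathbb E\Big\{\Big|\frac{\partial(\chi\nu_A)}{\partial R_i}\Big|\ \Big|\ \mathcal F_i\Big\}\le\frac{CL}{\sqrt d}+CN^{-20}.$$
Remove the cutoff and let $\beta\to\infty$. For the path, replacing $A_i$ by $A_i^\circ$ changes the expected inner sum in (12) by $O(1/N)$.

By (10), $I(Z;H)\le C(L/\sqrt d+1/N)\to0$. Pinsker's inequality completes the proof. ∎

### A.6 Proof of Theorem 4

**Part (a).** The log density ratio of group $g$ to $\mathcal N(0,\mathbf I_d)$ is $-du_g+(1-e^{-2u_g})R_i^2/2$. Expanding Bayes' rule gives
$$\pi_g(X_i)=p_g+N^{-1/4}p_gc_g\alpha_i+O\{N^{-1/2}(1+\alpha_i^2)\},$$
and hence
$$\mathbb E(T\mid X)=\lambda(N|H|)^{-1/2}\sum_{ij\in H}\alpha_i\alpha_j+o_P(1).$$

The $\alpha_i$ have bounded fourth moments, and $\alpha_i=\sqrt2\,\Phi^{-1}(U_i)+o_P(1)$. Theorem 1(b) thus gives $\sum_{ij\in H}(\alpha_i-\alpha_j)^2=o_P(N)$, so that $\sum_{ij\in H}\alpha_i\alpha_j=rN+o_P(N)$. The conditional mean tends to $\sqrt{2r}\,\lambda$.

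Given $X$, the labels are independent, and their probabilities tend to $p$ uniformly in probability. The central limit theorem for bounded one-dependent arrays finishes (a).

**Part (b).** We will verify Stein's (1972) equation for the normal limit. The main task is to compute how the neighbors of one unit respond to its scale.

We may assume $c\ne0$, since otherwise the labels are independent of $H$. With $\bar\varepsilon=\min(1,\varepsilon)$, the hypotheses give
$$\delta\varepsilon\sqrt L\asymp N^{-1/2},\qquad\delta m\le m\rho\le CL^{-3/2},\qquad(1+\varepsilon)\bar\varepsilon\le2\varepsilon,\qquad m\bar\varepsilon\le2\varepsilon\sqrt L.\tag{13}$$
All bounds below are uniform in $\beta\ge NL$.

*Step 1: the radius of a unit has little effect on its edges.* Let $Q=\sum_l\nu_l(f^l)_l^\pm$, where the functions $f^l$ are bounded by one and do not involve $(Z_i,Y_i)$. On $\mathcal E_i$,
$$|\mathbb E_uQ-\mathbb E_{u'}Q|\le C/L,\qquad|\mathbb E(\tilde\alpha_iQ\mid\mathcal F_i)|\le C(1+\varepsilon)/L.\tag{14}$$
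Indeed, Lemma 2(b) gives $\mathbb E_u(\chi|\partial_uQ|)\le Cm\sqrt L$, and the first bound follows from (13).

For the second, write
$$\alpha_i=e^{2u}(\|Y\|^2-d)/\sqrt d+(e^{2u}-1)\sqrt d,\qquad u=u_{Z_i}.$$
The Gaussian identity $\mathbb E_u\{(\|Y\|^2-d)\chi Q\}=\mathbb E_u\{Y\cdot\nabla(\chi Q)\}$ bounds the contribution of the first term by $C(\rho\sqrt L+N^{-10})$. The second term is $O(\varepsilon)$ and depends only on $Z_i$. By the first bound, its covariance with $Q$ is $O(\varepsilon/L)$.

*Step 2: selected edges have $B_{ij}$ close to $b$.* Let $\Xi_u=\mathbb E_u(\chi\sum_l\nu_l|B_l-b|)$. We claim that
$$\mathbb E(\Xi_u;\mathcal E_i)\le C(\log L)/\sqrt L.\tag{15}$$

Start $\lceil N/L\rceil$ paths from single units. Attach each later unit to the current path end with which it has the largest $B_{ij}$. By (1) and Sudakov–Fernique, each new edge has mean at least $b-C(\log L)/\sqrt L$. Join the paths arbitrarily into a cycle, losing at most $CN/\sqrt L$ in expectation. For a matching, take the better alternating half of this cycle.

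The Gibbs mean of $\sum_{e\in H}w_e$ is within $\log(N!)/\beta\le1$ of the maximum. When we compare it with the graph just constructed, the terms $\alpha_i$ in (6) cancel by regularity. The event on which (1) fails contributes negligibly, by Cauchy–Schwarz. Hence
$$\mathbb E\Big\langle\sum_{e\in H}(b-B_e)\Big\rangle\le CN(\log L)/\sqrt L.$$

Given $Y_i$, the variable $B_{il}$ is normal with variance $\|Y_i\|^2/d$. Since $L^3/d\to0$, this gives $\sum_l\mathbb E(B_{il}-b)_+\le C/L$. Exchangeability and the identity $|x|=2x_+-x$ now prove (15) with $u$ replaced by $u_{Z_i}$. By Lemma 2(b), changing $u$ changes $\Xi_u$ by at most $C\delta mL\le C/\sqrt L$, which proves the claim.

*Step 3: the response to scale.* Let $F(x)$ be $\cos tx$ or $\sin tx$, with $t$ in a bounded set. Let $T^{ij}$ be $T$ with the terms for all edges meeting $i$ or $j$ omitted, and define $T^{ijl}$ likewise. Put
$$k_{gj}=\mathbb E\{\kappa(g,Z_j)\mid X_j\},\qquad f_g(H)=\sum_jk_{gj}\,\mathbb I(ij\in H)\,F(T^{ij}).$$
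The functions $f_g$ do not involve $(Z_i,Y_i)$, and $\sum_gp_gf_g=0$. We claim that, uniformly in $|u|\le\delta$,
$$\mathbb E\{\partial_u\mathbb E_u(\chi\langle f_g\rangle);\mathcal E_i\}=\tfrac12rb\sqrt d\;\mathbb E\{u_{Z_1}\kappa(g,Z_1)\}\,\mathbb E\langle F(T)\rangle+o(\varepsilon\sqrt L).\tag{16}$$

The Gaussian likelihood ratios give $\|k_{gj}\|_4\le C\bar\varepsilon$, and we also have $\|\tilde\alpha_j\|_4\le C(1+\varepsilon)$. Split $k_{gj}=k_j'+k_j''$, where $k_j'=k_{gj}\mathbb I(|k_{gj}|\le M)$ and $M=\bar\varepsilon L^{1/4}$. Then $\mathbb E|k_j''|\le C\bar\varepsilon L^{-3/4}$.

By Lemma 2(b) and Grönwall's inequality, $\mathbb E_u\nu_j\le C\{\mathbb E(\nu_j\mid\mathcal F_i)+N^{-9}\}$ on $\mathcal E_i$. Exchangeability and regularity give $\mathbb E\sum_j|k_j''|\nu_j=r\,\mathbb E|k_1''|$. By Lemma 2(b) and (13), the terms $k_j''$ thus contribute at most
$$Cm\sqrt L\,\mathbb E|k_1''|=o(\varepsilon\sqrt L)$$
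to (16).

Let $f$ be the remaining part of $f_g$, so that $|f|\le rM$. We apply (7) to $\langle f\rangle$ and take the three terms of $\varphi_l$ in turn.

- The remainder $O(m\rho)$ contributes $O(Mm\rho\sqrt L)$, by (5) and Lemma 2(b).

- For the term $B_l-b$, inequality (9) and Gaussian integration by parts give
$$\sum_l\mathbb E_u(\chi|B_l-b|\,\partial_l\nu_l)\le C(\sqrt L\,\Xi_u+1).$$
By (5) and (15), its expected contribution is $O(M\log L)$.

- For the term $\tilde\alpha_l$, put $Q_l=\nu_l(f_l^+-f_l^-)$, so that $\partial_l\langle f\rangle=\partial_lQ_l$. By (6), Lemma 2(b), and Gaussian integration by parts,
$$\mathbb E_u(\chi\partial_lQ_l)=\mathbb E_u(\chi B_lQ_l)+O\{M(\rho\sqrt L\,\mathbb E_u\nu_l+N^{-8})\}.$$
After multiplication by $\tilde\alpha_l=O(m)$, these errors sum to $O(Mm\rho\sqrt L+MmN^{-7})$. Replacing $B_l$ by $b$ costs a further $O(Mm\,\Xi_u)$.

By (13) and (15), all of these errors have mean $o(\varepsilon\sqrt L)$. What remains is $(b/4)\sum_l\tilde\alpha_l\mathbb E_u(\chi Q_l)$.

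We now remove $\chi$, and use (14) to give unit $i$ its true law. This changes the sum by $O(mM/L)=o(\varepsilon)$. Dropping the restriction to $\mathcal E_i$ also costs $o(\varepsilon)$, by Cauchy–Schwarz. The left side of (16) is therefore
$$\frac b4\,\mathbb E\sum_l\tilde\alpha_l\nu_l(f_l^+-f_l^-)+o(\varepsilon\sqrt L).\tag{17}$$

Consider the summands of $f$ with $j\ne l$. Replacing $T^{ij}$ by $T^{ijl}$ changes the expectation in (17) by $O\{N^{-1/2}M(1+\varepsilon)\}=o(\varepsilon)$. After this change, these summands do not involve $(Z_l,Y_l)$. By exchangeability, we may sum over $i$ with $l$ fixed instead of over $l$ with $i$ fixed. The second bound in (14), applied at unit $l$, shows that the total is $O\{M(1+\varepsilon)/L\}=o(\varepsilon)$.

The summand with $j=l$ gives $\mathbb E\sum_l\tilde\alpha_lk_l'\langle\mathbb I_lF(T^{il})\rangle$. Replace $T^{il}$ by $T$, at a cost of $O(\varepsilon/\sqrt N)$, and average over $i$. By regularity, the result is
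$$\mathbb E\Big\{\langle F(T)\rangle\,\frac rN\sum_l\tilde\alpha_lk_l'\Big\}=r\,\mathbb E(\tilde\alpha_1k_{g1})\,\mathbb E\langle F(T)\rangle+o(\varepsilon).$$
Here we used that the variables $\tilde\alpha_lk_l'$ are independent with second moments $O(\varepsilon^2)$, and that $\mathbb E|\tilde\alpha_1k_1''|=o(\varepsilon)$. Finally,
$$\mathbb E(\tilde\alpha_1k_{g1})=\sqrt d\,\mathbb E\{(e^{2u_{Z_1}}-1)\kappa(g,Z_1)\}=2\sqrt d\,\mathbb E\{u_{Z_1}\kappa(g,Z_1)\}+o(\varepsilon).$$
Substituting in (17) proves (16).

*Step 4: Stein's equation.* Since $\sum_gp_gf_g=0$,
$$\mathbb E\langle f_{Z_i}\rangle=\sum_gp_g\int_0^{u_g}\mathbb E\{\partial_u\mathbb E_u(\chi\langle f_g\rangle);\mathcal E_i\}\,du+O(N^{-20}).$$
By (13) and (16), this equals
$$\frac{r\lambda}{\sqrt{2N}}\,\mathbb E\langle F(T)\rangle+o(N^{-1/2}).$$

Let $\beta\to\infty$, so that $H$ is the optimal graph. Given the covariates and the other labels, neither $H$ nor $T^{ij}$ depends on $Z_j$. We may therefore replace $k_{Z_ij}$ by $\kappa(Z_i,Z_j)$. Write $\kappa_e=\kappa(Z_i,Z_j)$ for $e=ij$. Summing over $i$ and using $|H|=rN/2$, we obtain
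$$|H|^{-1/2}\,\mathbb E\sum_{e\in H}\kappa_eF(T^e)=\mu\,\mathbb EF(T)+o(1),\qquad\mu=\tfrac12\sqrt r\,\lambda.$$

Taylor's formula then gives
$$\mathbb E\{TF(T)\}=\mu\,\mathbb EF(T)+\mathbb E\{\hat\sigma^2F'(T)\}+o(1),\qquad\hat\sigma^2=\frac1{|H|}\sum_{\substack{e,e'\in H\\e\cap e'\ne\emptyset}}\kappa_e\kappa_{e'}.$$

Under the null, $\hat\sigma^2$ has mean $\sigma^2$. By the bounded differences inequality, any fixed deviation has null probability exponentially small in $N$. Any event determined by $(H,Z)$ with null probability $\pi_0$ has alternative probability at most $\{I(Z;H)+\log2\}/\log(1/\pi_0)$. Theorem 2 gives $I(Z;H)=o(N)$, so the bounded variable $\hat\sigma^2$ tends to $\sigma^2$ in probability under the alternative as well.

The characteristic function $\phi_N$ of $T$ thus satisfies
$$\phi_N'(t)=(\mathrm i\mu-\sigma^2t)\,\phi_N(t)+o(1),$$
uniformly on bounded sets. Since $\phi_N(0)=1$, it converges to $\exp(\mathrm i\mu t-\sigma^2t^2/2)$. ∎
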